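# Exact Splitting for Parallel Sorting: Optimal Communication on Meshes and Linear Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based parallel sorting algorithms refine their splitters with repeated histograms. Finding the exact splitters of $N$ keys on $p$ processors in this way costs $O(p\log N)$ words per processor. We show that low-precision histograms reduce this cost sharply. Assume that keys are $O(\log N)$-bit integers and that $\log N\le p\le\sqrt N$. We give a randomized algorithm that finds all exact splitters with $O(p)$ words per processor on a hypercube or a square two-dimensional mesh whose side is a power of two. This is the size of the output. On every connected network, $O(p\log\log p)$ words per link suffice.

We then prove that the factor $\log\log p$ is necessary. If $\log p\ge(\log\log N)^2$, every randomized asynchronous protocol on a linear array sends $\Omega(p\log\log p)$ words over some link, however it interleaves or combines the work for different splitters.

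## 1 Introduction

A partition-based sorting algorithm selects $p-1$ splitters and then sends each key directly to its destination. When the input is nearly sorted, few keys move, and selecting the splitters can account for most of the communication. Every processor must learn about $p$ words to hold the splitters. We ask how much more communication is needed to find them.

For approximate splitting the answer is essentially none. Histogram sort with sampling (HSS), due to Harsh, Kale and Solomonik [9], achieves any constant imbalance $\epsilon$ with $O(p\log\log p)$ words. Yang, Harsh and Solomonik [17] reduced this to $O(p)$. Each halving of $\epsilon$ costs these algorithms another histogram, however, so exact splitting takes $O(p\log(N/p))$ further words. We know of no better previous bound.

Our main contribution is to determine the cost of exact splitting on the mesh and on the worst connected network. We consider integer keys of $O(\log N)$ bits and $\log N\le p\le\sqrt N$. On meshes and hypercubes of the standard power-of-two sizes, $O(p)$ words suffice (Theorem 5.2), which is optimal on the mesh. On any connected network, $O(p\log\log p)$ words suffice (Theorem 5.1). A linear array needs that many whenever $\log p\ge(\log\log N)^2$ (Theorem 6.7), a range that includes every $N$ polynomial in $p$. The algorithms are randomized and take $O(\log N)$ rounds, as exact HSS does. They use the binary representation of keys, so they are not comparison-based.

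The algorithms rest on the observation that a count need not be accurate when it is first reported. It is enough that its error halves in every later round. On a mesh this can be arranged with a constant amortized number of bits per splitter and round.

The lower bound is the main technical part of the paper. It cannot follow from a single cut of the array, because two processors can find each splitter with $O(\log N)$ bits [4]. We compare instead the traffic on sparse and dense sets of links. Rounding errors add up along the array, so a protocol that knows a global count roughly must know the counts of short segments very accurately. We show that this forces $\Omega(p\log N)$ bits of traffic at each of $\Omega(\log\log p)$ distance scales, and that the contributions of different scales and different splitters add.

## 2 Problem Statement

There are $N$ distinct keys, each a $w$-bit integer, where $\log N+1\le w=O(\log N)$. Duplicates can be removed by tagging, as in [9]. Each of $p$ processors holds $N/p$ keys. For $c=1,\dots,q$, *splitter* $c$ is the key of rank $\lceil cN/(q+1)\rceil$, and every processor must output all $q$ splitters. *Exact splitting* is the case $q=p-1$. Logarithms are binary, and a *word* is $\log N$ bits.

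The processors are the vertices of a known network with asynchronous FIFO links. A processor acts at the start and whenever it receives a bit. There is no clock, so silence carries no information. The cost of a link is the worst-case number of bits that cross it. A protocol must be correct with probability at least $2/3$ for every input and every rule for scheduling deliveries. Our lower bound allows shared random bits, while our algorithms use only private ones.

A *round* consists of one reduction and one broadcast for each splitter, along a tree. We write w.h.p. for probability $1-p^{-c}$, where $c$ is any fixed constant.

## 3 Related Work

### 3.1 Histogram-based partitioning

Histogram sort [11] bisects the key range and computes exact ranks in every round. AMS-sort [1] and HSS [9] compute exact ranks of sampled keys. The algorithm of [17] takes $O(\log^*p)$ rounds for constant $\epsilon$, and the matching lower bound there counts communicated keys. All of these methods spend a full word on each histogram entry.

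### 3.2 Distributed selection

Chin and Ting [4] find a median between two processors with $O(\log N)$ bits. Patt-Shamir [13] finds it in a network with $O(\log^2N)$ bits per link. Kuhn, Locher and Wattenhofer [12] give tight randomized time bounds for algorithms that treat keys as indivisible. Tiwari [16] initiated the study of bit complexity on linear arrays.

### 3.3 Low-precision sums and lower bounds

Our counters combine three known ideas: carrying rounding errors forward [14], randomized rounding during aggregation [10], and the dyadic schedule of on-line arithmetic [6].

Yang, Grover and Kar [18] showed that distortion accumulates when Gaussian inputs are summed along a tree under a fixed schedule. Braverman, Garg and Woodruff [3] proved related bounds for streaming majority. Those works concern sums that are specified in advance. In splitting, each sum depends on the outcome of the previous ones.

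Our input uses the standard embedding of pointer chasing into selection [2, 8]. Our way of tracking what one player has revealed is borrowed from lifting theorems [7].

## 4 Histogramming with Fading Counters

We describe the search for one splitter. Its only access to counts is through the following object.

A **fading counter** runs in steps. In step $t$ each processor contributes an integer, and $\mu_t\le N$ denotes the sum of their absolute values. The root then holds an estimate $\hat g$ of the total $g$ of all contributions so far. It also holds a bound $e_t>0$ such that

$$|\hat g-g|\le e_t,\qquad e_t\le e_{t-1}/2+4\mu_t,\qquad e_0=1/4 .$$

The counter is *settled* if $\hat g\ge3e_t$. A settled counter has $0<2\hat g/3\le g\le4\hat g/3$ and $e_t\le g/2$. Conversely, $e_t\le g/4$ implies that the counter is settled.

### 4.1 The search

To find the key of rank $r$, we maintain a dyadic interval $I$ that contains it, and two counters with the positive values

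$$g_0=r-\#\{\text{keys below }I\},\qquad g_1=N-r+1-\#\{\text{keys above }I\}.$$

Let the lower and upper halves $I_0,I_1$ of $I$ contain $m_0,m_1$ keys. Then $(g_0-m_0)+(g_1-m_1)=1$, so exactly one side $j$ has $g_j-m_j>0$. We call it the *winner*. Its half does not contain the target.

The root initially contributes $r$ and $N-r+1$, and the counters advance until both are settled. Each of $w$ stages then proceeds as follows.

1. For each $j$, the root announces a power of two $\sigma_j\in[g_j,4g_j]$. It keeps $\sigma_j$ nonincreasing and announces the number of halvings in unary.
2. Both counters advance step by step. Before each step, a side that has not yet *started* samples every key of $I_j$ with probability $1/(2\sigma_j)$, and a one-bit reduction tests whether the sample is empty. If it is, the side starts, and every processor contributes minus its number of keys in $I_j$. All other contributions are zero. This continues until a started side is settled.
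3. The half belonging to that side is discarded. If the other side has started, its counts are contributed back. The counters advance until both are settled.

The sampling in step 2 usually prevents the losing side from subtracting a count far larger than its current value, which would take many steps to fade.

**Lemma 4.1.** *With correct counters, the search finds the key of rank $r$. With probability $1-N^{-c}$, for any fixed $c$, it takes $O(\log N)$ steps and sends $O(\log N)$ bits per tree link in addition to the counters' messages.*

*Proof.* A started side can settle only if its value is positive, so step 2 identifies the winner.

Let the winner's value change from $g$ to $g'$. Its half contains fewer than $\sigma_j$ keys, so each attempt to start succeeds with probability at least $1/2$. Let $G$ be the number of attempts. Once it starts, its error bound is at most $5g$. Step 2 therefore lasts at most $d=G+\log(g/g')+O(1)$ steps.

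For the loser, let $z=m_j/g_j\ge1$. Each attempt succeeds with probability at most $e^{-z/8}\le8/z$, independently of $G$. It therefore starts with probability at most $8d/z$. If it does start, its error bound after the counts are returned is at most $9m_j$, and step 3 takes $\log z+O(1)$ steps. Hence, given $G$, step 3 exceeds $\log d+O(1)+y$ steps with probability at most $2^{-y}$.

A stage thus takes $O(1+\log(g/g'))$ steps plus a term that has an exponential tail given the past. The terms $\log(g/g')$ sum to at most $2\log N$, and a Chernoff bound controls the rest. The announcements take $O(1)$ bits per step, plus $O(\log N)$ bits for the halvings. ∎

### 4.2 A counter for binary trees

**Lemma 4.2.** *On a complete binary tree with the processors at the leaves, there is a deterministic fading counter with the following cost. Over $O(\log N)$ steps, a node at height $h$ sends $O(\log N\cdot\log(h+2))$ bits to its parent.*

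*Proof.* Each node $v$ shares with its parent an estimate $\hat g_v$ of the total in its subtree and an error bound $e_v$. These are initially $0$ and $2^h/(4p)$. Put $\beta_h=1/(8(h+1)^2)$.

In each step, let $a$ and $f$ be the sums of the children's new estimates and new bounds. At a leaf, $a$ is its exact total and $f=0$. Let

$$M=e_v+f+|a-\hat g_v|,$$

and let $\gamma$ be the largest power of two not exceeding $\beta_hM/4$. The node adds to $\hat g_v$ the multiple of $\gamma$ nearest to $a-\hat g_v$. Its new bound is $e_v'=\gamma(\lceil f/\gamma\rceil+1)$, which is valid.

Let $\mu_v$ be the absolute contribution within the subtree. Since $|a-\hat g_v|\le f+\mu_v+e_v$,

$$f\le e_v'\le f+2\gamma\le(1+\beta_h)f+\beta_h(e_v+\mu_v).$$

Let $E_h$ be the sum of the bounds at height $h$. It is nondecreasing in $h$, so $E_h'\le(1+\beta_h)E_{h-1}'+\beta_h(e_{t-1}+\mu_t)$. As $\sum_h\beta_h<1/4$, we obtain $e_t\le(e_{t-1}+\mu_t)/2$.

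A message consists of two integers of magnitude $O(1/\beta_h)$ and the change of $\log\gamma$ in unary. Because $e_v'\ge\gamma$, the exponent falls by at most $O(\log(1/\beta_h))$ per step. Also $\gamma$ starts at $N^{-O(1)}$ or above and is always $O(N)$. The total rise is therefore at most the total fall plus $O(\log N)$, which gives the claimed cost. ∎

### 4.3 A counter for arbitrary trees

On a deep tree we cannot afford to round at every node. We round only the original contributions, at random, and revisit older contributions at increasing precision.

**Lemma 4.3.** *Let $\log N\le p$. On any tree with $p$ nodes, a fading counter can be run for $O(\log N)$ steps, correctly w.h.p., using $O(\log N)$ rounds and $O(\log N\log\log p)$ bits per link.*

*Proof.* Let $\kappa$ be a sufficiently large multiple of $\lceil\log p\rceil$. *Rounding to $\omega$* means independent, unbiased rounding to one of the two adjacent multiples of $\omega$.

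*The scale.* All processors maintain $s_t$, which serves as $e_t$. Start with $s=s_{t-1}/2$. Round the absolute contributions to $s/\kappa$, and add them with saturation at $s$. If the sum reaches $s$, double $s$ and repeat.

Each test uses $O(\log\kappa)$ bits. By Chernoff bounds, except with probability $e^{-\Omega(\kappa)}$, it doubles $s$ when $\mu_t\ge2s$ and does not when $\mu_t\le s/2$. Thus

$$\mu_t\le2s_t,\qquad s_{t-1}/2\le s_t\le\max(s_{t-1}/2,\,4\mu_t).$$

There are $O(\log N)$ tests in total.

*The estimates.* Let $K$ be the least power of two that is at least $\log p$. In step $t$, let $\ell$ be the largest power of two that divides $t$ and is at most $K$. The contributions of the last $\ell$ steps have absolute sum at most $M=2^{\ell+1}s_t$.

If $\ell<K$, put $\delta=4^{-\ell}s_t$. Each processor rounds its total for those $\ell$ steps to $\omega=\delta^2/(3\kappa M)$. The rounding errors have total variance at most $\omega M$. By Bernstein's inequality, their sum has magnitude at most $\delta$, except with probability $2e^{-\kappa}$. The rounded sum, in units of $\omega$, can therefore be computed by modular addition with $O(\ell+\log\kappa)$ bits.

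If $\ell=K$, each processor takes its entire uncommitted total, commits the nearest multiple of $4^{-K}s_t/p$, and keeps the remainder. The remainders sum in absolute value to at most $4^{-K}s_t$. The previous remainders summed to at most $s_t$, so the newly committed amounts can be added exactly with $O(K)$ bits.

The root's estimate is the committed total plus the estimates for the blocks in the binary expansion of $t\bmod K$. At most one term of each length $\ell\le K$ is in use, and it was computed fewer than $\ell$ steps ago. Its error is at most $2^{-\ell-1}s_t$, and these errors sum to less than $s_t$.

Length $\ell$ occurs at most once in every $\ell$ steps, so the average cost per step is $O(\log K+\log\kappa)=O(\log\log p)$. Every test and estimate uses fresh randomness, and a union bound completes the proof. ∎

## 5 Running Times

We run the searches for all splitters together and concatenate their messages in a fixed order. A search that exceeds its budget is stopped. One final exact histogram verifies the answers at a cost of $O(1)$ words per splitter, so the algorithm either outputs the correct splitters or reports failure. Lemmas 4.1 and 4.3, applied on a spanning tree, give the first theorem.

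**Theorem 5.1.** *Let $\log N\le p$. On every connected network, exact splitting can be done w.h.p. in $O(\log N)$ rounds with $O(p\log\log p)$ words per link.*

On networks with more connectivity, we give different splitters different trees, as in recursive-halving reductions [15].

**Theorem 5.2.** *On a hypercube, or on a square mesh whose side is a power of two, exact splitting can be done w.h.p. in $O(\log N)$ rounds with $O(p)$ words sent and received per processor. On the mesh this is optimal when $N\ge p^2$.*

*Proof.* Number the processors in binary. In the tree for splitter $c$, a node at height $h$ covers the processors that agree in all but their lowest $h$ bits. Place it at the covered processor whose lowest $h$ bits agree with those of $c$.

Each processor then holds a node of height $h$ for at most $p/2^h$ splitters. The parent of that node is at the same processor or at a hypercube neighbor. By Lemmas 4.1 and 4.2, the cost per processor is $\sum_hO(p2^{-h}\log(h+2))=O(p)$ words.

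On the mesh, number the processors by interleaving the bits of their row and column. A message from height $h$ travels at most $2^{h/2}$ links along a row or column. Each link lies on $O(2^{h/2})$ such routes, so its cost is $\sum_hO(p2^{-h/2}\log(h+2))=O(p)$ words.

For optimality, give one processor the $N/p$ smallest keys, and fix them. Let each later group of $N/p$ keys occupy consecutive values, at one of $N/p$ offsets within its own range. That processor must distinguish $(N/p)^{p-2}$ outputs using at most four links. ∎

| Method | Balance | Words | Rounds |
|---|---|---|---|
| HSS [9] | constant $\epsilon$ | $O(p\log\log p)$ | $O(\log\log p)$ |
| Yang et al. [17] | constant $\epsilon$ | $O(p)$ | $O(\log^*p)$ |
| HSS [9] | exact | $O(p\log N)$ | $O(\log N)$ |
| Theorem 5.1, any network | exact | $O(p\log\log p)$ | $O(\log N)$ |
| Theorem 5.2, mesh or hypercube | exact | $O(p)$ | $O(\log N)$ |
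| Theorem 6.7, linear array | exact | $\Omega(p\log\log p)$ | any |

*Table 1: Cost of splitter determination for $N\ge p^2$, under the assumptions of the cited results. Data exchange is excluded.*

## 6 A Lower Bound for Linear Arrays

Throughout this section $N$ is large, $1\le q\le\sqrt N$, and $2^{(\log\log N)^2}\le p\le N$. Fix a protocol that sends at most $C$ bits over each link. Put $\Lambda=\lceil\log N\rceil$. We may assume $C\le q\Lambda^2$, since otherwise the bound we seek already holds.

The proof has four parts. We first hide each splitter at the end of a path in a tree. We then identify the time at which the protocol moves past each node of that path. Next we show that, at this time, a dense set of links can predict its segment counts accurately, while a sparse set knows little about the next node. Finally, we turn this difference into an entropy gap and sum the gaps over distance scales.

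| Symbol | Meaning |
|---|---|
| $b=\Lambda^4$, $B=b^2$ | range of a pointer share, and branching factor |
| $T=\lfloor\log N/(4\log B)\rfloor$ | depth of each tree |
| $d_j=3\cdot10^j$, $\lambda_j=B^{d_j}$ | parameters of scale $j$; note $\lambda_j\ge\Lambda^{24}$ |
| $J$ | largest index with $\lambda_J\le p^{1/8}$ |
| $k=\lambda_J$ | number of links we examine |
| $n_t$ | number of keys in the interval of a depth-$t$ node |

*Table 2: Notation for the lower bound.*

Our assumption on $p$ gives $J=\Omega(\log\log p)$. Also $d_j\le(T+1)/20$ for $j<J$.

### 6.1 The input distribution

We group consecutive processors into *players* $0,\dots,k$. Link $x$ joins players $x$ and $x+1$.

For each splitter, take a complete $B$-ary tree of depth $T$. Every node has an interval of key values. The interval of an internal node consists of a left pad, its children's intervals in order, and a right pad. A leaf contains one key, held by player 0, so $n_T=1$. The pads of a node $u$ at depth $t$ are filled as follows.

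- Player 0 holds $(b-1)n_{t+1}$ keys. It puts $Y_un_{t+1}$ of them in the left pad, where $Y_u$ is uniform on $\{0,\dots,b-1\}$.
- For each $j<J$ with $t+3d_j\le T$, each player $x\ge1$ that is a multiple of $k/\lambda_j$ holds $(\lambda_j-1)n_{t+3d_j}$ keys. It puts $Z_{u,j,x}n_{t+3d_j}$ of them in the left pad, where $Z_{u,j,x}$ is uniform on $\{0,\dots,\lambda_j-1\}$.

The remaining pad keys go in the right pad. All these variables are independent. We write $Y$ for player 0's variables and $X$ for all the others.

Each scale uses at most $\lambda_j^2n_{t+3d_j}\le n_{t+1}$ keys at $u$. Hence

$$Bn_{t+1}\le n_t\le B(1+2/b)n_{t+1},\qquad n_0=(1+o(1))B^T\le2N^{1/4}.$$

In particular, a $1-o(1)$ fraction of each tree's keys lie in leaves.

For any $r_1,\dots,r_q\in\{1,\dots,n_0\}$, we can insert fixed filler keys between the trees so that splitter $c$ is the $r_c$-th key of tree $c$. Each pad key needs two possible values, so $2N$ values suffice. A player with $K$ tree keys is given $\lfloor Kp/N\rfloor+1$ processors. This uses at most $2pN^{-1/4}+k+1\le p$ processors. The last player takes any that remain, and fillers bring every load to $N/p$.

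Average over uniform $r_c$ and over the protocol's random bits. We can then fix both so that, in expectation, at least $0.6q$ splitters lie in leaves and are output correctly by player 0.

Call a node *true* if its interval contains its tree's splitter. We will use the following property.

> **(P)** Given $X$ and a child $u'$ of $u$, there is at most one value of $Y_u$ for which $u'$ can be true, whatever the other coordinates of $Y$ are.

Indeed, if $u'$ is true then so are its ancestors. Changing a node's share by one shifts its children's ranks by exactly the size of a child. The shares on the path to $u'$ are therefore determined one by one from the root.

### 6.2 The schedule

Each player delivers its internal messages in a fixed order until none remain. Between players we use nested *calls*.

The first call on link $x$ delivers nothing, and each later call delivers one queued bit to player $x+1$. That player then makes its own first call on link $x+1$, if that link exists and it has not yet done so. It continues to call while it has bits queued for that link. Finally it *replies* with all the bits it has queued on link $x$. Player 0 makes calls on link 0 in the same way.

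Whenever a call on link 0 returns, we write an end marker on every link. The *record* of a link is its sequence of calls, replies and markers. It has $O(C+1)$ symbols from a fixed alphabet.

After its last call, player 0 announces its output bit by bit. Thus its next *action* always has $O(1)$ possibilities. We slow down what these actions reveal. Maintain the set of values of $Y$ consistent with the history. If they do not all prescribe the same next action, sort them by action, cut the list into halves, and announce which half contains $Y$.

Each half has conditional probability at least $1/3$. At each level of cutting only $O(1)$ pieces contain two different actions, so an action needs $O(1)$ cuts in expectation.

A *step* is one cut, or one action with its reply. Let $\Pi_i$ be the history of cuts, actions and replies after $i$ steps, and let $\Pi$ be the final history. Its expected length is $O(C+q\Lambda)$, so

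$$H(\Pi)=O(q\Lambda^2).$$

A set of links divides players $1,\dots,k$ into *segments*. The symbols a segment emits depend only on its input and the symbols it has received. Prescribed records therefore occur exactly when each segment, and player 0, is separately consistent with them. This gives the usual rectangle property.

> **(R)** Given $\Pi_i$ and the records of any set of links through step $i$, the variable $Y$ and the inputs of the segments are mutually independent.

In particular, $X$ and $Y$ are independent given $\Pi_i$. Both statements also hold at stopping times of $\Pi$.

### 6.3 Listed nodes

An internal node $u$ is *heavy* at step $i$ if some value of $Y_u$ has probability at least $2/b$ given $\Pi_i$. Let $\rho(u)$ be the first step at which $u$ or one of its descendants is heavy. Call $u$ *listed* if there is such a step, and let $L$ be the number of listed nodes. A tree is *complete* if it has a true, listed node at depth $T-1$.

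**Lemma 6.1.**

1. *$\mathbb E L=O(q\Lambda^7)$.*
2. *If $u$ is listed, each child of $u$ is true with probability at most $6/b$, given $X$ and $\Pi_{\rho(u)}$.*
3. *The expected number of complete trees is at least $q/2$.*

*Proof.* When $u$ first becomes heavy, the law of $Y_u$ has relative entropy at least $(2\ln2-1)/(b\ln2)>1/(2b)$ from uniform. The stopped history is a function of $\Pi$, so $u$ is ever heavy with probability at most $2bI(Y_u;\Pi)$. By independence of the shares, these informations sum to at most $H(\Pi)$. Each heavy node causes at most $T$ nodes to be listed, which proves part 1.

A step multiplies the probability of any value of $Y_u$ by at most 3. At step $\rho(u)$, every value therefore has probability at most $6/b$. Part 2 follows from (P) and (R).

If the output for a tree names a leaf whose parent is not listed, then (P) and (R) show that it is correct with conditional probability at most $2/b$. The expected number of complete trees is thus at least $0.6q-2q/b$. ∎

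For a segment $S$, let $c_u(S)$ be the number of its keys in $u$'s tree that lie to the left of $u$'s interval. The next lemma is Erdős's Littlewood–Offord argument [5].

**Lemma 6.2.** *Fix a set of links. For each listed $u$, one can guess all the counts $c_u(S)$ from $\Pi_{\rho(u)}$, the records through step $\rho(u)$, and independent random bits, with the following guarantee. Let $D\ge1$ be an integer and $\kappa\ge1$. If $u$ has depth $t$, then*

$$\Pr[u\text{ is listed and true, and at least }D\text{ guesses err by at least }n_t/\kappa]\le\Pr[u\text{ is listed}]\,\frac{\lceil\kappa\rceil}{\sqrt D}.$$

*Proof.* Draw $X'$ from the conditional law of $X$ given the stated information, and guess the counts of $X'$. Condition on that information and on $Y$. Then $u$ is true exactly when $\sum_Sc_u(S)$ lies in a fixed range of $n_t$ consecutive integers.

Condition further on the unordered pair of inputs that $X$ and $X'$ give each segment. By (R), independent fair coins decide which member of each pair belongs to $X$. Suppose that $D$ pairs differ in count by at least $n_t/\kappa$, and fix the coins of all other segments.

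Cover the range by $\lceil\kappa\rceil$ half-open intervals of length $n_t/\kappa$. For each interval, the outcomes of the $D$ coins that land in it form an antichain, when each coin is ordered by its count. By Sperner's theorem they have probability at most $\binom D{\lfloor D/2\rfloor}2^{-D}\le D^{-1/2}$. ∎

### 6.4 Comparing two scales

A *grid of scale $j$* is the set of links in $\{0,\dots,k-1\}$ that lie in one residue class modulo $k/\lambda_j$. It has $\lambda_j$ links.

Fix $j<J$, and write $d=d_j$, $\lambda=\lambda_j$ and $\lambda'=\lambda_{j+1}=\lambda^{10}$. Fix a *fine* grid of scale $j+1$, with records $F$. It is the disjoint union of $m=\lambda^9$ *coarse* grids of scale $j$, with records $A_1,\dots,A_m$.

The $\lambda-1$ segments between consecutive links of a coarse grid are its *windows*. Each window contains exactly one multiple of $k/\lambda$. A superscript $i$ on a record denotes its prefix through step $i$.

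Let $\Gamma$ consist of $\Pi$ and the deepest true node of each tree. Then $H(\Gamma)=O(q\Lambda^2)$.

Put $\delta=3d+1$. Call a depth $t$ *eligible* if $\delta$ divides $t$ and $t+\delta\le T-1$. An *item* $e$ is a complete tree together with an eligible depth $t$. When discussing $e$, we write $v_0,v_1,\dots$ for the true nodes of its tree, and set

$$\rho_e=\rho(v_t),\qquad \eta=n_{t+\delta},\qquad R_e(S)=c_{v_{t+\delta}}(S)/\eta .$$

Let $U_a^e$ be the vector of the values $\lfloor R_e(W)\rfloor$ over the windows $W$ of coarse grid $a$. Put $U^e=(U_a^e)_a$ and $U_a=(U_a^e)_e$.

Order listed nodes by $\rho$, breaking ties by a fixed order that puts ancestors first. Order the items by their nodes $v_t$. The items and their order are determined by $\Gamma$. A sum of conditional entropies over items means that we fix $\Gamma$, sum over its items, and average over $\Gamma$.

By Lemma 6.1, the expected number $\bar n$ of items satisfies

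$$\bar n\ge\frac q2\left\lfloor\frac{T-1}\delta\right\rfloor\ge\max\left(\frac q2,\frac{qT}{16d}\right).\tag{1}$$

The next three lemmas describe what the grids know about these vectors. First, a coarse grid eventually knows its own vectors.

**Lemma 6.3.** *$H(U_a\mid\Gamma,A_a)=O(\lambda\bar n)$.*

*Proof.* Apply Lemma 6.2 to the coarse grid, with $\kappa=1$ and $D=\lceil\lambda/\Lambda\rceil$, and use its guesses for $v_{t+\delta}$. If a guess errs by less than $\eta$, it leaves three possibilities for the corresponding entry. Encode each entry by two bits, with one of the four codes announcing a further $\Lambda$ bits that give the entry explicitly.

Distinct items use distinct nodes. The expected length of the encoding is therefore at most

$$\bar n(2\lambda+D\Lambda)+\lambda\Lambda\,\mathbb EL/\sqrt D=O(\lambda\bar n+\lambda q).$$

Here we used $\lambda\ge\Lambda^{24}$. The random bits used for guessing are independent of everything else, so they do not change the conditional entropy. Finally, $q=O(\bar n)$ by (1). ∎

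Second, the fine grid already knows the vectors at step $\rho_e$, up to $O(1)$ bits per link.

**Lemma 6.4.** *$\sum_eH(U^e\mid\Gamma,F^{\rho_e})=O(\lambda'\bar n)$.*

*Proof.* Apply Lemma 6.2 to the fine grid, using its guesses for $v_t$. Take $D=\lceil\lambda'/\Lambda\rceil$ and $\kappa=n_t/\eta\le2B^{3d+1}\le\lambda^4$.

The differences $c_{v_{t+\delta}}(S)-c_{v_t}(S)$ are nonnegative and sum to at most $n_t$. At most $\kappa\le D$ of them reach $\eta$. Unless the bad event of Lemma 6.2 occurs, all but $2D$ of the integers $\lfloor R_e(S)\rfloor$ are therefore confined to four known values. Encoding as before takes, over all items, an expected number of bits at most

$$O(\lambda'\bar n)+O\!\left(\lambda'\Lambda\,\mathbb EL\,\lambda^4/\sqrt D\right)=O(\lambda'\bar n).$$

It remains to pass from segments to windows. Let $P_l$ be the sum of $R_e(S)$ over the first $l$ segments between consecutive fine links. Given $\lfloor P_{l-1}\rfloor$ and the floor for segment $l$, one bit determines $\lfloor P_l\rfloor$. Given these floors, one more bit determines each $\lfloor R_e(W)\rfloor$. There are fewer than $\lambda'$ windows in all. ∎

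Third, a coarse grid knows little about its vector at step $\rho_e$, even if it is given its vectors for all earlier items.

**Lemma 6.5.** *$\sum_eH(U_a^e\mid\Gamma,A_a^{\rho_e},U_a^{<e})\ge\bar n(\lambda-1)\log\lambda-O(\lambda q)$.*

*Proof.* For a child $u'$ of a node at an eligible depth, let $Z_{u'}=(Z_{u',j,x})_x$. This vector is uniform on $\lambda^\lambda$ values. Let $O$ consist of all the variables of $X$ outside these vectors.

Consider an observer who first sees $O$ and then follows $\Pi$ and $A_a$ step by step. At step $\rho(u)$, for each listed $u$ at an eligible depth and in our fixed order, the observer is shown the *group* of vectors $Z_{u'}$ for all children $u'$ of $u$. Let $V_u$ be its view just before that group is shown. At the realized value $z$ of $Z_{u'}$, define

$$\iota(u')=\log\big(\lambda^\lambda\Pr[Z_{u'}=z\mid V_u]\big).$$

*The observer has little advance information in total.* Define the analogous quantity for a whole group, with $\lambda^{\lambda B}$ in place of $\lambda^\lambda$. Relative entropy from a product distribution is superadditive. Given $V_u$, the expectation of the group quantity is therefore at least that of $\sum_{u'}\iota(u')$.

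Given $O$, the probability of a final view is the product of the conditional probabilities of its observations. If the view contains $g$ groups, this probability is also at most $\lambda^{-\lambda Bg}$, the probability that those groups have the values shown. Hence the group quantities sum to at most the sum of $-\log(\text{conditional probability})$ over the observations of $\Pi$ and $A_a$. The latter sum has expectation at most $H(\Pi,A_a)=O(\lambda q\Lambda^2)$.

The negative part of each $\iota(u')$ has conditional expectation at most $(\log e)/e<1$. Summing over all the vectors shown, we get

$$\mathbb E\sum_{u'}\max(\iota(u'),0)\le O(\lambda q\Lambda^2)+B\,\mathbb EL=O(\lambda q\Lambda^2).$$

*Little of that information concerns true nodes.* The value $\iota(u')$ is determined by $X$ and $\Pi_{\rho(u)}$. By part 2 of Lemma 6.1,

$$\mathbb E\sum_e\iota(v_{t+1})\le\frac6b\,O(\lambda q\Lambda^2)=O(\lambda q).\tag{2}$$

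*Conditioning on $\Gamma$ is paid for only once.* Fix a value $\gamma$ of $\Gamma$. Refine the observer's procedure so that, for each item of $\gamma$, the vector $Z_{v_{t+1}}$ is shown before the rest of its group. The law of the final view given $\gamma$ has relative entropy at most $\log(1/\Pr[\gamma])$ from its unconditional law. Apply the chain rule, and keep only the terms for these vectors. This gives

$$\mathbb E\left[\sum_e\log\frac{\Pr[Z_{v_{t+1}}=z\mid V_{v_t},\gamma]}{\Pr[Z_{v_{t+1}}=z\mid V_{v_t}]}\;\middle|\;\gamma\right]\le\log\frac1{\Pr[\gamma]},$$

where the nodes are those fixed by $\gamma$. Averaging over $\gamma$ and using (2) and $H(\Gamma)=O(\lambda q)$, we obtain

$$\sum_eH(Z_{v_{t+1}}\mid\Gamma,V_{v_t})\ge\bar n\lambda\log\lambda-O(\lambda q).\tag{3}$$

*The window counts reveal these vectors.* The count $c_{v_{t+\delta}}(W)$ depends only on the pads of $v_0,\dots,v_{t+\delta-1}$. Among their variables, those outside $O$ belong to $Z_{v_{t+1}}$ or to groups shown earlier. So $\Gamma$ and $V_{v_t}$ determine $A_a^{\rho_e}$ and $U_a^{<e}$.

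They also determine $R_e(W)-Z_{v_{t+1},j,x}$, where $x$ is the multiple of $k/\lambda$ in $W$, because that variable moves keys in units of $n_{t+1+3d}=\eta$. Given $\Gamma$ and $V_{v_t}$, the vector $U_a^e$ therefore determines all but one coordinate of $Z_{v_{t+1}}$. Subtracting $\log\lambda$ per item from (3) proves the lemma. ∎

Together, these lemmas show that the coarse grids carry a large amount of common information.

**Lemma 6.6.** *$\sum_aH(A_a\mid\Gamma)-H(F\mid\Gamma)=\Omega(\lambda'q\log N)$.*

*Proof.* Fix $\Gamma$. Insert each $U_a^e$ into the record $A_a$ just after step $\rho_e$, in item order. Insert each $U^e$ into $F$ in the same way. Expand the entropies of these augmented records by the chain rule.

Consider a step's new record symbols. The augmented past of each coarse grid is part of the augmented past of the fine grid, and the new fine symbols are the union of the new coarse symbols. The $m$ coarse terms therefore sum to at least the fine term. Only the inserted vectors remain, and so

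$$\sum_aH(A_a,U_a\mid\Gamma)-H(F,(U_a)_a\mid\Gamma)\ge\sum_a\sum_eH(U_a^e\mid\Gamma,A_a^{\rho_e},U_a^{<e})-\sum_eH(U^e\mid\Gamma,F^{\rho_e}).$$

Removing the inserted vectors can only decrease the fine entropy. By Lemma 6.3, it decreases each coarse entropy by $O(\lambda\bar n)$. Lemmas 6.4 and 6.5 now give

$$\sum_aH(A_a\mid\Gamma)-H(F\mid\Gamma)\ge m\bar n(\lambda-1)\log\lambda-O(\lambda'\bar n)\ge\tfrac12\lambda'\bar n\log\lambda .$$

By (1), $\bar n\log\lambda\ge qT\log B/16=\Omega(q\log N)$. ∎

### 6.5 Summing over scales

Let $h_j$ be the entropy of a grid's records given $\Gamma$, divided by $\lambda_j$ and averaged over the grids of scale $j$. Each link's record has $O(C+1)$ symbols, so $h_0=O(C+1)$. Also $h_J\ge0$.

Averaging Lemma 6.6 over the fine grids gives $h_j-h_{j+1}=\Omega(q\log N)$ for every $j<J$. The differences telescope, and $J=\Omega(\log\log p)$. We have proved the following.

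**Theorem 6.7.** *Let $N$ be sufficiently large, $2^{(\log\log N)^2}\le p\le N$, and $1\le q\le\sqrt N$. Consider any randomized protocol, in the model of Section 2, that finds $q$ splitters on a linear array of $p$ processors. In the worst case it sends*

$$\Omega(q\log N\log\log p)$$

*bits over some link, even when the keys are distinct integers below $2N$. In particular, if also $p\le\sqrt N$, exact splitting on a linear array costs $\Theta(p\log\log p)$ words per link.*

The last statement uses Theorem 5.1. Its hypothesis $\log N\le p$ follows from the lower bound on $p$.

## 7 Conclusion

For integer keys of $O(\log N)$ bits, exact splitters can be found on a mesh or hypercube with communication proportional to their own size. In the range of Theorem 6.7, the worst connected network costs a further factor of $\Theta(\log\log p)$, and solving many splitters together does not remove that factor.

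We have not implemented the algorithms or optimized their constants. Two questions remain open: the optimal cost on each individual network, and the cost on a linear array when $p$ is very small compared with $N$.
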